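# Reduced-Order Models that Attain the Reconstruction Error of an Autoencoder: Linear Systems, Nonlinear Extensions, and Obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autoencoder compresses one state at a time. A reduced-order model must recompress its own estimate at every step, and the resulting errors can accumulate. We show that this accumulation can be eliminated for forced linear systems in discrete time. Take any bounded ensemble of trajectories of length $T$ and any autoencoder with $r$ bounded latent variables and a Lipschitz decoder. We construct a nonlinear, time-dependent model whose root-mean-square forecast error is at most $1+\epsilon$ times the autoencoder's largest over time, plus a prescribed tolerance. At fixed accuracy the model has $O((r+\log T)\log^3T)$ variables, whatever the dimension of the system, and no stability or spectral gap is needed. As a consequence, the number of bits needed to simulate such an ensemble equals the number needed to compress its snapshots, up to polylogarithmic factors and a factor $1+\epsilon$ in the error. For nonlinear systems whose response to forcing satisfies a Lipschitz condition, the same construction is quasi-optimal with high probability. The constant is independent of the mesh and of the fast time scale in semilinear, slow-fast, and Navier–Stokes examples. For linear systems, one model works for all admissible inputs when the entropy numbers of the reachable sets decay with exponent above $1/2$, and we prove that this fails below $1/2$. A bilinear counterexample shows that some restriction on the nonlinearity is necessary. Our bounds concern state dimension, memory, and data, and not arithmetic cost.

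> **Many reduced-order models are built by first learning to compress snapshots of a system and then evolving the compressed state. Good compression does not by itself give good forecasts, because information discarded at one step may be needed later. We ask how much extra memory closes this gap. For linear systems with arbitrary forcing, and for a class of nonlinear systems, the overhead is a power of the logarithm of the number of time steps. The model stores random summaries of its own forecast over windows of increasing length, and it carries forward whatever its decoder fails to explain. We also exhibit two settings in which no small model can succeed.**

## I. Introduction

Autoencoders can describe the states of a high-dimensional full-order model (FOM) with far fewer variables than linear subspaces require. This has led to many reduced-order models (ROMs) that evolve on learned manifolds, following Lee and Carlberg [1]. Hesthaven, Peherstorfer, and Unger [2] survey the subject.

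Otto, Macchio, and Rowley [3] showed that an accurate manifold is not enough. With fast or nonnormal dynamics, orthogonal projection onto a nearly exact manifold can give a qualitatively wrong model. They proposed learning the projection fibers as well, and introduced two loss functions for this purpose. Their reconstruction and velocity projection loss bounds the ROM error, but the bound involves a velocity residual and the exponential of the ROM's Lipschitz constant. Their gradient-aligned projection (GAP) loss, which builds on covariance balancing [4], measures how much *one* application of the projection changes future outputs. This leaves two questions. Does a small GAP loss imply that an equally accurate low-dimensional ROM exists? And, as asked in the conclusion of [3], must the data needed to find such a model grow with the dimension of the FOM?

The available error analyses do not settle these questions. Quasi-optimality of orthogonal projection onto a manifold is known over time intervals limited by curvature [5,6]. The treatment of a stiff linear term in [5] requires its flow to preserve the manifold. Other bounds accumulate a one-step residual over time [7,8]. Random sketches have been used to make the reduced equations cheaper or better conditioned [9,10], which is a different purpose from ours.

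There is a classical answer for linear approximation of linear time-invariant systems. By the theorem of Adamjan, Arov, and Krein [11] (see also Glover [12]), a ROM of order $r$ can approximate the map from past inputs to future outputs as well as any operator of rank $r$. Requiring a recursive realization therefore costs nothing. That theorem concerns linear rank and energy-bounded inputs, so it does not exploit structured ensembles, such as traveling pulses, for which autoencoders are useful. The corresponding nonlinear theory of Cohen, DeVore, Petrova, and Wojtaszczyk [13] relates the error of stable autoencoders to metric entropy, but it is static. In other recursive problems, the state needed for updating can be much larger than the state needed for the current prediction [14].

We prove a counterpart of the Adamjan–Arov–Krein principle for nonlinear compression. The results are in discrete time over $T$ steps, and the models may depend on time.

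1. Theorem 1 gives a high-probability error inequality for an explicit ROM of any FOM. For a linear FOM it bounds the error by $1+\epsilon$ times the largest recent best-approximation error.
2. For bounded ensembles of a linear FOM, the GAP loss of any autoencoder with bounded codes and a Lipschitz decoder is nearly attained, with polylogarithmic overhead in latent dimension (Corollary 1). At the cost of a factor $\sqrt2$ in the error, a model can be built from a number of forward and adjoint simulations independent of the state dimension (Corollary 2). Static and dynamic memory requirements agree up to polylogarithmic factors (Theorem 2).
3. For nonlinear FOMs satisfying a Lipschitz condition on their response to forcing, the ROM is quasi-optimal. Only that condition enters the Grönwall factor (Corollary 3).
4. For linear FOMs, an entropy decay rate with exponent $\alpha>1/2$ is attained uniformly over admissible inputs, up to logarithms (Theorem 3). For $\alpha<1/2$ this fails for every model whose update is continuous in the input (Theorem 4).
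5. For a bilinear FOM, a rank-one projection can have arbitrarily small GAP loss while every accurate model needs memory proportional to $T$ (Theorem 5).

Several ingredients are borrowed. Recovering a structured vector from a random sketch rests on the Johnson–Lindenstrauss lemma [15], and is familiar from compressed sensing [16], including with neural decoders [17]. Random projections of predictions serve as states in compressed predictive state representations [18]. Our windows are those of a Fenwick tree [19]. Carrying a compression residual forward is known as error feedback, and is done in sketch space in [20]. To our knowledge, the new step is the way these are combined. When a window is subdivided, every piece inherits the *whole* residual of its parent. The errors created in this way come from outside the window being read, so they have only a small effect on decoding.

Section II sets up the problem and Section III describes the model. Section IV gives the error bounds, and Section V gives the two obstructions. Detailed proofs are in the appendices.

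## II. Forecast-based reduced-order modeling

We consider a FOM
$$
x_{t+1}=f_t(x_t,u_t),\qquad y_t=g_t(x_t), \tag{1}
$$
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$ for $t=1,\dots,T$. We take $T=2^J-1$, which can be arranged by appending steps with zero output. All maps are measurable, logarithms are natural, and $C_*$ denotes an absolute constant that may change between statements.

Fix *reference dynamics* $\bar f_t:\mathbb R^n\to\mathbb R^n$. Natural choices are the unforced dynamics and the linear part of the FOM. Let $\mathcal Y=(\mathbb R^m)^T$ be the Euclidean space of output sequences. For a set of times $I$, let $\Pi_I$ be the projection that zeroes all entries outside $I$. The *forecast* from state $x$ at time $t$ is
$$
F_t(x)=\big(0,\dots,0,\ g_t(x),\ g_{t+1}(\bar f_t(x)),\ \dots,\ g_T(\bar f_{T-1}\circ\cdots\circ\bar f_t(x))\big)\in\mathcal Y .
$$
We measure errors by
$$
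d_t(x,x')=\|F_t(x)-F_t(x')\|,
$$
which in particular bounds the error in the current output. The *response* $R_t$ is the revision of the forecast caused by one true step. It is defined by
$$
F_{t+1}(f_t(x,u))=\Pi_{>t}F_t(x)+R_t(x,u). \tag{2}
$$

We call the FOM *linear* if $f_t(x,u)=A_tx+B_tu$ and $g_t(x)=C_tx$, and we then take $\bar f_t=A_t$. In this case $R_t$ does not depend on $x$. For a random trajectory and an autoencoder $P=\psi_d\circ\psi_e$, the quantity
$$
\mathrm{GAP}_t(P)=\mathbb E\, d_t\big(x_t,P(x_t)\big)^2
$$
is then the GAP loss of [3] at time $t$, with the forecast running to the final time.

Two choices of output are useful when $\bar f_t=A$ is a fixed matrix. Both identities below follow by telescoping.

- If $A$ is asymptotically stable, $C_t=C$ for $t<T$, and $C_T=W_o^{1/2}$ is the square root of the observability Gramian, then $d_t(x,x')=\|W_o^{1/2}(x-x')\|$.
- If $A$ is a contraction for some inner product, $C_t=(I-A^*A)^{1/2}$ for $t<T$, and $C_T=I$, then $d_t(x,x')=\|x-x'\|$ is the full-state error in that inner product.

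**Example 1 (Repeated projection accumulates error).** Let $x_{t+1}=\mathrm{diag}(1,0)\,x_t$ with $x_1=(1,0)$, and let $d_t$ be the Euclidean distance. Let the learned manifold be the line spanned by $v=(\cos\theta,\sin\theta)$, where $\sin\theta=T^{-1/2}$. The orthogonal projection $P$ minimizes the GAP loss among maps onto this line, and its error is $T^{-1/2}$. The ROM $\hat x_{t+1}=P(\mathrm{diag}(1,0)\hat x_t)$, started at $Px_1$, gives $\hat x_t=(\cos\theta)^{2t-1}v$. Its final error exceeds $1/3$.

An oblique projection repairs this example, as in [3]. We seek a repair that works for every manifold and under persistent forcing.

## III. Model architecture

The model chooses its estimate at time $t$ from a nonempty *dictionary* $\mathcal C_t\subset\mathbb R^n$ with at most $N$ elements. The dictionary may consist of snapshots, or of the values of a trained decoder on a grid. Only $\log N$ enters the latent dimension.

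### A. Dyadic forecast windows

For $a\in\{1,\dots,T\}$, let $\ell(a)$ be the largest power of two dividing $a$. Define the *window* and *parent* of $a$ by
$$
I_a=\{a,\dots,a+\ell(a)-1\},\qquad \pi(a)=a-\ell(a).
$$
The *active indices* and the *ancestors* at time $t$ are
$$
\mathcal D_t=\{a:\pi(a)<t\le a\},\qquad \mathcal A_t=\{s: t\in I_s\}.
$$
For example, when $T=7$ the active windows at $t=1$ are $\{1\},\{2,3\},\{4,5,6,7\}$. At $t=5$ they are $\{5\},\{6,7\}$.

**Lemma 1.** *The windows indexed by $\mathcal D_t$ partition $\{t,\dots,T\}$, and $|\mathcal D_t|\le J$. The set $\mathcal D_{t+1}$ is obtained from $\mathcal D_t$ by replacing $t$ with its children, whose windows partition $I_t\setminus\{t\}$. Moreover, $t\in\mathcal A_t\subset(t/2,t]$, $|\mathcal A_t|\le J$, and $\mathcal A_s\subset\mathcal A_t$ for $s\in\mathcal A_t$.*

*Proof.* The children of $t$ are the numbers $t+2^j$ with $2^j<\ell(t)$, and their windows are $[t+2^j,t+2^{j+1})$. Since $\mathcal D_1$ consists of the powers of two, the partition statements follow by induction. An active index with $\ell(a)=2^j$ is a multiple of $2^j$ in $[t,t+2^j)$, so there is at most one for each $j$. Finally, $\mathcal A_t$ consists of the nonzero numbers obtained from $t$ by setting a final, possibly empty, run of binary digits to zero. ∎

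### B. Encoder, decoder, and latent dynamics

Let $G:\mathcal Y\to\mathbb R^k$ have independent $\mathcal N(0,1/k)$ entries. The encoder $\Psi_t$ has one block for each active window:
$$
\Psi_t^a(x)=G\,\Pi_{I_a}F_t(x),\qquad a\in\mathcal D_t .
$$
The latent dimension is thus at most $Jk$. The gradients of these coordinates are randomized output gradients of the kind used in the GAP loss, restricted to windows.

Define a copying map $S_t$ on latent vectors as follows. For $a\in\mathcal D_{t+1}$, set $(S_tw)^a=w^a$ if $a\in\mathcal D_t$, and $(S_tw)^a=w^t$ if $a$ is a child of $t$. The ROM is
$$
\boxed{\;\begin{aligned}
\hat x_t&=\operatorname*{arg\,min}_{c\in\mathcal C_t}\|z_t-\Psi_t(c)\|,\qquad z_1=\Psi_1(x_1),\\
z_{t+1}&=\Psi_{t+1}\big(f_t(\hat x_t,u_t)\big)+S_t\big(z_t-\Psi_t(\hat x_t)\big),
\end{aligned}\;} \tag{3}
$$
with ties broken by a fixed ordering. The first term of the update decodes, steps, and encodes. The second carries forward the part of the latent state that the dictionary did not explain. After initialization, the model sees only the input.

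**Remark 1 (The model is a nonlinear projection).** Append to the FOM a variable obeying $w_{t+1}=S_tw_t$ with $w_1=0$, so that it vanishes on true trajectories. The encoder $(x,w)\mapsto\Psi_t(x)+w$ is a left inverse of the decoder $z\mapsto(\hat x_t(z),\,z-\Psi_t(\hat x_t(z)))$. Their composition is therefore idempotent, and (3) is the resulting projection-based ROM. Unlike the projections in [3], this one depends on time, is generally discontinuous, and acts on an enlarged state space.

## IV. Error bounds

Define the ROM error, the best-approximation error, and the accumulated response mismatch by
$$
e_t=d_t(x_t,\hat x_t),\qquad \delta_t=\min_{c\in\mathcal C_t}d_t(x_t,c),\qquad
b_t=\sum_{s<t}\big\|\Pi_{\ge t}\big(R_s(\hat x_s,u_s)-R_s(x_s,u_s)\big)\big\|.
$$

**Theorem 1 (Compression errors do not accumulate).** *Let $\epsilon,p\in(0,1]$ and*
$$
k\ge 200\,J^2\epsilon^{-2}\log(2T^2N^2/p). \tag{4}
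$$
*Fix a FOM, reference dynamics, dictionaries, an initial state, and an input sequence, all independently of $G$. With probability at least $1-p$, the ROM (3) satisfies*
$$
\boxed{\;e_t\le(\delta_t+2b_t)+\frac{\epsilon}{J}\sum_{s\in\mathcal A_t}(\delta_s+2b_s)\quad\text{for all }t.\;} \tag{5}
$$
*If the responses do not depend on the state, as for every linear FOM, then $b_t=0$ and*
$$
e_t\le(1+\epsilon)\max_{t/2<s\le t}\delta_s . \tag{6}
$$

*Proof.* An exact identity expresses each latent block as the sketch of the true forecast, plus response mismatches, plus at most $J$ earlier decoding errors supported outside the block's window. The sketch nearly preserves this orthogonality. The details are in Appendix A. ∎

No method with values in the dictionary can have error below $\delta_t$, even if it is shown the true state. The bound (6) assumes no stability, normality, spectral gap, or smoothness of the manifold. It also involves only times after $t/2$, so an initial transient far from the manifold leaves no lasting error.

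### A. Attaining the GAP loss

Let $(x_1,u)$ be random, with any distribution. We say that $P=\psi_d\circ\psi_e$ is an *$(r,\Lambda)$-autoencoder* if $\psi_e$ takes values in the unit ball of $\mathbb R^r$ and, for all $t$ and all $\theta,\theta'$ in that ball,
$$
d_t(\psi_d(\theta),\psi_d(\theta'))\le\Lambda\|\theta-\theta'\|,\qquad d_t(x_t,\psi_d(0))\le\Lambda\ \text{ almost surely}.
$$
Every smooth autoencoder on bounded data has this form after its latent variables are rescaled.

**Corollary 1.** *Let the FOM be linear, let $P$ be an $(r,\Lambda)$-autoencoder, and let $0<\epsilon\le1$ and $0<\rho\le\Lambda$. There is a deterministic ROM of the form (3), with estimates in the range of $\psi_d$ and latent dimension at most*
$$
C_*\,\epsilon^{-2}J^3\big(J+r\log(9\Lambda/\rho)\big), \tag{7}
$$
*such that for every $t$,*
$$
\big(\mathbb E\,e_t^2\big)^{1/2}\le(1+\epsilon)\max_{t/2<s\le t}\mathrm{GAP}_s(P)^{1/2}+\rho .
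$$

One does not need to know the autoencoder in order to compete with it.

**Corollary 2 (Dimension-independent data).** *Under the same hypotheses, let $\mathcal C_t$ consist of the time-$t$ snapshots of $N=\lceil(9\Lambda/\rho)^{r+2}\rceil$ independent training trajectories. With a latent dimension bounded by (7), the ROM satisfies*
$$
\big(\mathbb E\,e_t^2\big)^{1/2}\le\sqrt2\,(1+\epsilon)\max_{t/2<s\le t}\mathrm{GAP}_s(P)^{1/2}+2\rho,
$$
*where the expectation is over the training data, $G$, and a new trajectory. Assembling the encoders takes at most as many adjoint steps as $Jk$ adjoint simulations of length $T$.*

*Proof.* Both statements follow from Theorem 1 and a covering argument, given in Appendix B. ∎

For linear FOMs this answers the question about data in [3]. The numbers of simulations do not depend on $n$. The number of forward simulations is, however, exponential in $r$.

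### B. Nonlinear systems

For a nonlinear FOM, the term $b_t$ feeds earlier errors back into (5). A Lipschitz condition on the response closes the inequality.

**Corollary 3.** *Suppose that along the given trajectory*
$$
\big\|\Pi_{\ge t}\big(R_s(c,u_s)-R_s(x_s,u_s)\big)\big\|\le\kappa_{t,s}\,d_s(x_s,c)\qquad(s<t,\ c\in\mathcal C_s).
$$
*Let $0<\Gamma_1\le\Gamma_2\le\cdots$ satisfy $\sum_{s<t}\kappa_{t,s}\Gamma_s\le\Gamma_t/4$. If (4) holds with $\epsilon=1/5$, then with probability at least $1-p$,*
$$
e_t\le3\,\Gamma_t\max_{s\le t}\frac{\delta_s}{\Gamma_s}\quad\text{for all }t.
$$

*Proof.* Put $\bar e=\max_{s\le t}e_s/\Gamma_s$ and $\bar\delta=\max_{s\le t}\delta_s/\Gamma_s$. Then $\delta_s+2b_s\le\Gamma_s(\bar\delta+\bar e/2)$ for $s\le t$. Since $\Gamma$ is nondecreasing, (5) gives $\bar e\le\frac65(\bar\delta+\bar e/2)$. Hence $\bar e\le3\bar\delta$. ∎

If $\kappa_{t,s}=\kappa_s$, one may take $\Gamma_t=\prod_{s<t}(1+4\kappa_s)$. No separate Lipschitz bound on the reference dynamics is needed, and they may be nonlinear.

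In the next three examples the reference dynamics are a contraction $A$, the distance $d_t$ is the full-state error, and $t_f=T\Delta t$. We use the identity $\|\Pi_{\ge t}F_{s+1}(v)\|=\|A^{t-s-1}v\|$. Each bound holds with probability at least $1-p$.

**Example 2 (Semilinear systems).** Let $x_{t+1}=A(x_t+\Delta t\,\varphi(x_t,u_t))$, where $\varphi$ is $L$-Lipschitz in $x$ for the norm in which $A$ is a contraction. Then $\kappa_{t,s}=L\Delta t$, and
$$
\max_t\|x_t-\hat x_t\|\le3e^{4Lt_f}\max_t\delta_t .
$$
The matrix $A$ may describe arbitrarily fast transport, oscillation, or decay. It need not preserve the manifold.

**Example 3 (Slow-fast systems).** The slow-fast examples in [3] have the form $\dot v=\varphi(v,w,u)$, $\tau_0\dot w=\chi(v)-w$. With $\lambda=e^{-\Delta t/\tau_0}$, discretize this as
$$
v_{t+1}=v_t+\Delta t\,\varphi(v_t,w_t,u_t),\qquad w_{t+1}=\lambda w_t+(1-\lambda)\chi(v_t).
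$$
Suppose that $\varphi$ and $\chi$ are Lipschitz on a set containing the trajectory and the dictionaries. Use the squared norm $\|v\|^2+\mu^2\|w\|^2$, where $\mu\operatorname{Lip}(\chi)\le1/8$, and let $L$ be the Lipschitz constant of $\varphi$ in this norm. With $A=\mathrm{diag}(I,\lambda I)$ we obtain
$$
\kappa_{t,s}=L\Delta t+\tfrac18(1-\lambda)\lambda^{t-s-1}.
$$
The weights $\Gamma_t=e^{8Lt\Delta t}$ are admissible. The error is thus at most $3e^{8Lt_f}\max_t\delta_t$, uniformly as $\tau_0\to0$.

**Example 4 (Navier–Stokes equations).** Consider a Fourier–Galerkin discretization on a torus with the $L^2$ norm. In Example 2, take $A=e^{\nu\Delta t\nabla^2}$ and $\varphi(x,u)=u-\mathsf P\,\nabla\cdot(x\otimes x)$, where $\mathsf P$ projects onto the retained divergence-free modes. Suppose that the trajectory and the dictionary elements have pointwise speed at most $U$. Then $\|x_s\otimes x_s-c\otimes c\|\le2U\|x_s-c\|$. Since $\sup_{\xi\ge0}\xi e^{-\nu\tau\xi^2}=(2e\nu\tau)^{-1/2}$, we may take
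$$
\kappa_{t,s}=2U\Delta t\,\big(2e\nu(t-s)\Delta t\big)^{-1/2}.
$$
For $\Gamma_t=e^{\gamma t\Delta t}$, comparison with an integral gives $\sum_{s<t}\kappa_{t,s}\Gamma_s/\Gamma_t\le U\sqrt{2\pi/(e\nu\gamma)}$. This is below $1/4$ when $\gamma=37U^2/\nu$. The error is at most $3e^{37U^2t_f/\nu}\max_t\delta_t$, independently of the resolution and the time step.

### C. Static and dynamic memory

A discontinuous model could hide unlimited information in one real number. We now show that (3) does not do so, by counting bits.

An *$H$-bit model* has a state $z_t\in\{0,1\}^H$ and arbitrary maps
$$
z_1=\phi_0(x_1),\qquad z_{t+1}=\phi_t(z_t,u_t),\qquad\hat x_t=\chi_t(z_t). \tag{8}
$$
Only the evolving state is counted, and not the description of the maps. For a random trajectory, let $H_{\rm dyn}(\delta)$ be the least $H$ for which such a model has $\mathbb E\,e_t^2\le\delta^2$ at all times. Let $H_{\rm stat}(\delta)$ be the least $H$ for which there are dictionaries of size at most $2^H$ with $\mathbb E\,\delta_t^2\le\delta^2$ at all times.

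**Theorem 2 (Simulation costs little more memory than compression).** *Let the FOM be linear, with $\|F_t(x_t)\|\le\Lambda$ almost surely for all $t$. For $0<\epsilon\le1$ and $0<\delta\le\Lambda$, put $\mathcal L=\log\big(2T\Lambda/(\epsilon\delta)\big)$. Then*
$$
H_{\rm stat}\big((1+\epsilon)\delta\big)\le H_{\rm dyn}\big((1+\epsilon)\delta\big)\le C_*\,\epsilon^{-2}\mathcal L^4\big(H_{\rm stat}(\delta)+\mathcal L\big).
$$

*Proof.* Rounding errors in (3) add at most linearly, so $O(\mathcal L)$ bits per variable suffice. See Appendix B. ∎

### D. One model for all inputs

Theorem 1 requires the input to be independent of $G$. This excludes feedback computed from the ROM. The next result removes that restriction when the reachable states are sufficiently compressible.

**Theorem 3.** *Let the FOM be linear and let $\alpha>1/2$. Suppose that, for every $t$ and every integer $j\ge1$, the nonempty set $\mathcal K_t\subset\mathbb R^n$ satisfies*
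$$
\mathcal K_t\text{ is covered by }2^j\text{ balls of }d_t\text{-radius }\Lambda j^{-\alpha}. \tag{9}
$$
*For each integer $r\ge1$, there is a deterministic ROM of the form (3) with at most $C_*J^3(r+J)$ variables such that*
$$
\max_te_t\le C_\alpha J^{3/2}\Lambda\,r^{-\alpha}
$$
*on every trajectory with $x_t\in\mathcal K_t$ for all $t$. The constant $C_\alpha$ depends only on $\alpha$.*

*Proof.* A chaining argument controls the sketch of the distance to the dictionary, uniformly over $\mathcal K_t$. See Appendix B. ∎

By the Carl-type inequality in [13], entropy decay of the form (9) follows whenever uniformly Lipschitz autoencoders reconstruct the sets at the rate $r^{-\alpha}$. Theorem 3 turns that static rate into a simulation rate. The exponent $1/2$ is familiar from the comparison of entropy numbers with Gelfand widths [21].

## V. Two obstructions

### A. Worst-case inputs

Theorem 1 cannot be made uniform over inputs by a better choice of fibers or latent dynamics. The argument is a topological relative of the principle that streaming algorithms with insertions and deletions behave like linear sketches [22].

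**Theorem 4.** *Let $x_{t+1}=x_t+u_t$ in $\mathbb R^n$, with $x_1=0$, Euclidean $d_t$, and $T>n^3$. Let $\mathcal M=\bigcup_i[-\mathbf e_i,\mathbf e_i]$ be the union of the unit coordinate segments. Consider any model (8) with state in $\mathbb R^r$, $1\le r<n$, whose updates are continuous in $u$. There is an input for which*
$$
\max_t\operatorname{dist}(x_t,\mathcal M)\le4\sqrt{r/n},\qquad\max_t\|x_t-\hat x_t\|\ge1-4\sqrt{r/n}.
$$
*Moreover, for $0<\alpha<1/2$, the $n^{-\alpha}$-neighborhood $\mathcal K$ of $\mathcal M$ satisfies (9) with $\Lambda=C_*\log n$. Yet every such model with $r\le n^{1-2\alpha}/16$ has error at least $1-n^{-\alpha}$ on some trajectory in $\mathcal K$.*

*Proof.* At each step, the Borsuk–Ulam theorem supplies a small input whose sign the model cannot record. Suitable signs steer the state along a coordinate axis. See Appendix C. ∎

This class contains (3) and every ROM obtained by repeatedly applying a continuous encoder. Take $T\le2n^3+1$. For a fixed input, Theorem 1 then achieves error $O(\max_t\operatorname{dist}(x_t,\mathcal M)+1/n)$ with high probability using $O(\log^4n)$ variables. The same guarantee for all inputs requires a number of variables proportional to $n$. The second assertion shows that for $\alpha<1/2$, no bound of the form in Theorem 3 holds with any positive rate and any powers of $J$.

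### B. Unrestricted nonlinearity

Corollary 1 does not extend to all nonlinear systems. In the next statement the GAP loss is that of [3], computed with the actual future input.

**Theorem 5.** *Let $M,L\ge1$ be integers and let $T\ge2ML+1$. There is a bilinear FOM with two scalar inputs and a terminal output, together with a distribution of bounded inputs, with the following properties.*

1. *The output $y_T$ is uniformly distributed on $\{-1,1\}$.*
2. *A linear projection of rank one has GAP loss at most $M^{-2}$ at every time. The projected states take at most $2M+1$ values.*
3. *Every $H$-bit model with $H\le L/(8M^2)$ has $\mathbb E(y_T-\hat y_T)^2\ge1/2$.*

*Proof.* The system repeatedly stores $L$ signs and later reads one, selected by the input. We use the information bound for the index problem [23]. See Appendix C. ∎

For fixed $M$ the static description has bounded size, while the necessary memory grows linearly with $T$.

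## VI. Conclusion

For forced linear systems, nonlinear model reduction requires little more memory than nonlinear compression in the forecast metric. Fast and nonnormal dynamics cost at most a factor $1+\epsilon$ in accuracy and a polylogarithmic factor in latent dimension. The GAP loss is therefore an attainable target for a ROM of such a system. For nonlinear systems with a Lipschitz response, the same model is quasi-optimal. The two obstructions show that neither uniformity over inputs nor arbitrary nonlinearity can be had without further assumptions.

The construction is not yet a fast algorithm. Decoding searches a dictionary, the encoders depend on time, and the constant in (4) is large. We do not know the optimal power of $\log T$, or what happens at $\alpha=1/2$. It also remains open whether a smooth, time-independent projection on the original state space can satisfy Corollary 1. A practical next step is to add the carried residual in (3) to the constrained autoencoders of [3].

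## Appendix A: Proof of the main inequality

For $a\in\mathcal D_t$ and $s\le t$, let $K_s^a$ be the window active at time $s$ that contains $a$. By Lemma 1,
$$
K_1^a\supset\cdots\supset K_t^a=I_a.
$$
For $s<t$, put $O_s^a=K_s^a\setminus K_{s+1}^a$. We need two facts about these sets.

**(W1)** *The set $O_s^a$ is disjoint from $I_a$, and it is empty unless $s\in\mathcal A_t$.* The only window subdivided at time $s$ is $I_s$. If it contains $a$, then it contains $t$, because $s<t\le a$.

**(W2)** *For each $s<t$ there is $\sigma(s)\in\mathcal A_t$ with $\sigma(s)>s$ such that $K_{s+1}^a\subset\{\sigma(s),\dots,T\}$ for all $a\in\mathcal D_t$.* Let $I_{\sigma(s)}$ be the window active at time $s+1$ that contains $t$. Since $a\ge t$, the window $K_{s+1}^a$ equals it or lies to its right.

For $c\in\mathcal C_t$, write
$$
v_t=F_t(x_t),\qquad D_t(c)=v_t-F_t(c),\qquad\beta_t(c)=R_t(c,u_t)-R_t(x_t,u_t). \tag{A1}
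$$

**Lemma 2 (Error identity).** *Suppose that each block in the initialization and in each update of (3) is perturbed by a vector of norm at most $\tau\ge0$. Then for $a\in\mathcal D_t$,*
$$
z_t^a=G\Big[\Pi_{I_a}v_t+\sum_{s<t}\Pi_{O_s^a}D_s(\hat x_s)+\sum_{s<t}\Pi_{K_{s+1}^a}\beta_s(\hat x_s)\Big]+\zeta_t^a, \tag{A2}
$$
*where $\|\zeta_t^a\|\le t\tau$.*

*Proof.* Put $w_t^a=z_t^a-G\Pi_{I_a}v_t$. The claim is immediate at $t=1$. By (2),
$$
F_{t+1}(f_t(\hat x_t,u_t))-v_{t+1}=\beta_t(\hat x_t)-\Pi_{>t}D_t(\hat x_t).
$$
For $a\in\mathcal D_{t+1}$, let $a'\in\mathcal D_t$ be the index with $I_a\subset I_{a'}$. Block $a$ of the carried residual is
$$
z_t^{a'}-\Psi_t^{a'}(\hat x_t)=w_t^{a'}+G\Pi_{I_{a'}}D_t(\hat x_t).
$$
Hence, apart from the new perturbation,
$$
w_{t+1}^a=w_t^{a'}+G\Pi_{I_{a'}\setminus I_a}D_t(\hat x_t)+G\Pi_{I_a}\beta_t(\hat x_t).
$$
Since $K_s^a=K_s^{a'}$ for $s\le t$, induction proves (A2). ∎

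Given $v\in\mathcal Y$ and a family $(q_a)_{a\in\mathcal D_t}$ in $\mathcal Y$, we call $G$ *$\eta$-accurate* on this pair if
$$
\Big|\sum_{a\in\mathcal D_t}\langle Gq_a,G\Pi_{I_a}v\rangle-\sum_{a\in\mathcal D_t}\langle q_a,\Pi_{I_a}v\rangle\Big|\le\eta\,\|v\|\max_a\|q_a\|.
$$

**Lemma 3 (Concentration).** *For a fixed square matrix $W$ and $0<\eta\le1$,*
$$
\Pr\big(|\operatorname{Tr}(GWG^T)-\operatorname{Tr}W|>\eta\|W\|_F\big)\le2e^{-k\eta^2/8}.
$$
*In particular, $G$ fails to be $\eta$-accurate on a fixed pair with probability at most $2e^{-k\eta^2/8}$.*

*Proof.* Symmetrizing $W$ preserves both traces and does not increase $\|W\|_F$. We may therefore assume that $W$ is symmetric, with eigenvalues satisfying $\sum_i\lambda_i^2=1$. By rotational invariance, the difference of traces has the law of
$$
X=\frac1k\sum_{j=1}^k\sum_i\lambda_i(\xi_{ij}^2-1),
$$
where the $\xi_{ij}$ are independent standard normal variables. For $|\theta|\le1/4$,
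$$
\log\mathbb Ee^{\theta(\xi^2-1)}=-\theta-\tfrac12\log(1-2\theta)\le2\theta^2.
$$
Thus $\mathbb Ee^{\pm k\eta X/4}\le e^{k\eta^2/8}$, and Markov's inequality gives the first claim.

For the second, take $W=\sum_aq_a(\Pi_{I_a}v)^T$. The vectors $\Pi_{I_a}v$ are orthogonal, so
$$
\|W\|_F^2=\sum_a\|q_a\|^2\|\Pi_{I_a}v\|^2\le\|v\|^2\max_a\|q_a\|^2 .\qquad ∎
$$

The next lemma is deterministic. We allow general $v_t$ and $\beta_t$ so that it also applies in Theorem 3.

**Lemma 4 (Decoding).** *Let $0<\epsilon\le1$ and $\eta=\epsilon/(5J)$. Let $v_t\in\mathcal Y$ vanish before time $t$, put $D_t(c)=v_t-F_t(c)$, and let $\beta_t(c)\in\mathcal Y$ be arbitrary. Suppose that for every $t$ and $c\in\mathcal C_t$, the matrix $G$ is $\eta$-accurate on $D_t(c)$ paired with each of the families*
$$
\big(\Pi_{I_a}D_t(c)\big)_a,\qquad\big(\Pi_{O_s^a}D_s(c')\big)_a,\qquad\big(\Pi_{K_{s+1}^a}\beta_s(c')\big)_a\qquad(s<t,\ c'\in\mathcal C_s). \tag{A3}
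$$
*Suppose also that (A2) holds with $\|\zeta_t^a\|\le\zeta$, and that $\hat x_t$ minimizes $\|z_t-\Psi_t(c)\|$ over $\mathcal C_t$. Define*
$$
e_t=\|D_t(\hat x_t)\|,\qquad\delta_t=\min_{c\in\mathcal C_t}\|D_t(c)\|,\qquad b_t=\sum_{s<t}\|\Pi_{\ge t}\beta_s(\hat x_s)\|,
$$
*and $h_t=\delta_t+2b_t+3\sqrt J\zeta$. Then $e_t\le h_t+(\epsilon/J)\sum_{s\in\mathcal A_t}h_s$ for all $t$.*

*Proof.* Fix $t$ and put $w^a=z_t^a-G\Pi_{I_a}v_t$. Then
$$
\|z_t-\Psi_t(c)\|^2=\|w\|^2+2X(c)+Q(c),
$$
where
$$
X(c)=\sum_a\langle w^a,G\Pi_{I_a}D_t(c)\rangle,\qquad Q(c)=\sum_a\|G\Pi_{I_a}D_t(c)\|^2.
$$
The first family in (A3) gives $|Q(c)-\|D_t(c)\|^2|\le\eta\|D_t(c)\|^2$. We bound $X(c)$ by treating the three kinds of terms in (A2) separately.

- *Earlier decoding errors.* By (W1), their unsketched inner products with $\Pi_{I_a}D_t(c)$ vanish, and only $s\in\mathcal A_t\setminus\{t\}$ occurs. They contribute at most $\eta\|D_t(c)\|\sum_{s\in\mathcal A_t\setminus\{t\}}e_s$.
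- *Response mismatches.* For each $s<t$, the unsketched inner products sum to $\langle\Pi_{\ge t}\beta_s(\hat x_s),D_t(c)\rangle$. Together these contribute at most $b_t\|D_t(c)\|$. By (W2), the sketching error for each $s$ is at most $\eta\|D_t(c)\|\,\|\Pi_{\ge\sigma(s)}\beta_s(\hat x_s)\|$. Grouping by the value of $\sigma(s)$ bounds the sum of these errors by $\eta\|D_t(c)\|\sum_{\sigma\in\mathcal A_t}b_\sigma$.
- *Perturbations.* By the Cauchy–Schwarz inequality, they contribute at most $\sqrt J\zeta\,Q(c)^{1/2}\le\frac32\sqrt J\zeta\|D_t(c)\|$.

Thus $|X(c)|\le\omega\|D_t(c)\|$ for every $c\in\mathcal C_t$, where
$$
\omega=b_t+\tfrac32\sqrt J\zeta+\eta\sum_{s\in\mathcal A_t}b_s+\eta\sum_{s\in\mathcal A_t\setminus\{t\}}e_s .
$$
Comparing $\hat x_t$ with a dictionary element that attains $\delta_t$ gives
$$
(1-\eta)e_t^2-2\omega e_t\le(1+\eta)\delta_t^2+2\omega\delta_t .
$$
It follows that $e_t^2-\delta_t^2\le2\omega(e_t+\delta_t)+\eta(e_t+\delta_t)^2$. Hence $e_t\le\delta_t+2\omega+\eta(e_t+\delta_t)$, which is also true when $e_t+\delta_t=0$. Substituting for $\omega$ yields
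$$
e_t\le h_t+\eta\sum_{s\in\mathcal A_t}(h_s+2e_s). \tag{A4}
$$

Let $\Sigma_e$ and $\Sigma_h$ be the sums of $e_s$ and $h_s$ over $\mathcal A_t$. Apply (A4) at each $s\in\mathcal A_t$ and add. Since $\mathcal A_s\subset\mathcal A_t$ and $\eta|\mathcal A_t|\le1/5$, we obtain
$$
\Sigma_e\le\Sigma_h+\tfrac15(\Sigma_h+2\Sigma_e).
$$
Therefore $\Sigma_e\le2\Sigma_h$, and (A4) gives $e_t\le h_t+5\eta\Sigma_h$. ∎

*Proof of Theorem 1.* With the choices (A1), the pairs in (A3) do not depend on $G$. There are at most $TN+T(T-1)N^2\le T^2N^2$ of them. By Lemma 3 and (4), $G$ is $\epsilon/(5J)$-accurate on all of them with probability at least $1-p$. This event covers every dictionary element, so the dependence of $\hat x_s$ on $G$ causes no difficulty. Lemmas 2 and 4 with $\tau=\zeta=0$ give (5), and Lemma 1 gives (6). ∎

## Appendix B: Proofs of the consequences

We use the standard fact that the unit ball of $\mathbb R^r$ contains a $\theta$-net with at most $(1+2/\theta)^r$ points. We write $\|\cdot\|_{L^2}$ for the root mean square.

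*Proof of Corollary 1.* Let $\mathcal C$ be the image under $\psi_d$ of a $\rho/(4\Lambda)$-net of the unit ball, and use it as the dictionary at all times. Then
$$
|\mathcal C|\le(9\Lambda/\rho)^r,\qquad\|\delta_t\|_{L^2}\le\mathrm{GAP}_t(P)^{1/2}+\rho/4,\qquad e_t\le2\Lambda\ \text{ almost surely}.
$$
Take $p=(\rho/(4\Lambda))^2$ and the least $k$ satisfying (4). Then $Jk$ is bounded by (7). By Fubini's theorem, there is a fixed $G$ for which (5) holds outside a set of trajectories of probability at most $p$. Minkowski's inequality gives
$$
\|e_t\|_{L^2}\le(1+\epsilon)\max_{s\in\mathcal A_t}\|\delta_s\|_{L^2}+2\Lambda\sqrt p . \tag{B1}
$$
The last term equals $\rho/2$, and $(1+\epsilon)\rho/4\le\rho/2$. ∎

*Proof of Corollary 2.* Fix $t$. Partition the state space according to the $d_t$-nearest element $c_i$ of the set $\mathcal C$ above, and let $p_i$ be the probability of cell $i$. The probability that the test state lies in a cell with no training snapshot is
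$$
\sum_ip_i(1-p_i)^N\le|\mathcal C|/N\le(\rho/(9\Lambda))^2 .
$$
On this event $\delta_t\le2\Lambda$.

Otherwise, compare the test state with the first training snapshot in its cell. Conditional on the cell being $i$ and being occupied, their forecasts $Y,Y'$ are independent and identically distributed. With conditional expectations,
$$
\mathbb E\|Y-Y'\|^2=2\,\mathbb E\|Y-\mathbb EY\|^2\le2\,\mathbb E\|Y-F_t(c_i)\|^2 .
$$
Averaging over the cells gives
$$
\|\delta_t\|_{L^2}\le\sqrt2\big(\mathrm{GAP}_t(P)^{1/2}+\rho/4\big)+2\rho/9\le\sqrt2\,\mathrm{GAP}_t(P)^{1/2}+0.6\rho .
$$
We still have $e_t\le2\Lambda$. Thus (B1), with the same $p$ and with $G$ left random, proves the error bound.

Finally, write $G=[G_1\ \cdots\ G_T]$. The encoder blocks are the matrices
$$
\Psi_t^a=\sum_{s\in I_a}G_sC_sA_{s-1}\cdots A_t,\qquad\pi(a)<t\le a .
$$
For each $a$, they are obtained from $k$ backward adjoint sweeps over the times strictly between $a-\ell(a)$ and $a+\ell(a)$. For a fixed value of $\ell(a)$ these ranges are disjoint, and there are $J$ such values. ∎

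*Proof of Theorem 2.* The first inequality follows by taking $\mathcal C_t$ to be the range of $\chi_t$.

For the second, take dictionaries of size at most $N=2^{H_{\rm stat}(\delta)}$ with $\|\delta_t\|_{L^2}\le\delta$. Rescale any element with $\|F_t(c)\|>\Lambda$ so that its forecast has norm $\Lambda$. This projects its forecast onto a ball containing $F_t(x_t)$, so it does not increase $\delta_t$. Now $e_t\le2\Lambda$ almost surely. Set
$$
\tau=\frac{\epsilon\delta}{24\sqrt J\,T},\qquad p=\frac13\Big(\frac{\epsilon\delta}{8\Lambda}\Big)^2,
$$
and take the least $k$ satisfying (4) with $\epsilon/2$ in place of $\epsilon$.

Run (3), rounding each block to the nearest point of a $\tau$-net of the ball of radius $7J\Lambda$ in $\mathbb R^k$. The number of bits in the state is at most
$$
Jk\lceil\log_2(1+14J\Lambda/\tau)\rceil\le C_*\epsilon^{-2}\mathcal L^4\big(H_{\rm stat}(\delta)+\mathcal L\big).
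$$

For a fixed trajectory, require the accuracy conditions of Lemma 4. Require also that $\|Gv\|\le2\|v\|$ for all vectors $v$ of the form $\Pi_{I_a}v_t$ or $\Pi_{O_s^a}D_s(c)$. There are at most $2T^2N$ such vectors. By Lemma 3, all the requirements hold with probability at least $1-3p$.

On this event, suppose that all earlier rounding errors are at most $\tau$. By (A2) and (W1), the next unrounded block has norm at most $2\Lambda+4J\Lambda+T\tau\le7J\Lambda$. Its rounding error is therefore also at most $\tau$. By induction, Lemma 4 applies with $\zeta=T\tau$, so that $3\sqrt J\zeta=\epsilon\delta/8$.

Fix $G$ by Fubini's theorem, as before. Then
$$
\|e_t\|_{L^2}\le\Big(1+\frac\epsilon2\Big)\Big(\delta+\frac{\epsilon\delta}8\Big)+2\Lambda\sqrt{3p}\le(1+\epsilon)\delta .\qquad ∎
$$

*Proof of Theorem 3.* For $i\ge0$, let $\mathcal C_{t,i}$ be the centers supplied by (9) with $j=2^ir$, and put $\rho_i=\Lambda(2^ir)^{-\alpha}$. Use the dictionaries $\mathcal C_t=\mathcal C_{t,0}$, so that $N=2^r$, and take
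$$
k=\lceil200J^2\log(8T^2N^4)\rceil .
$$
For $x\in\mathcal K_t$, choose $c_{t,i}(x)\in\mathcal C_{t,i}$ within distance $\rho_i$ of $x$. Since $F_t$ is linear,
$$
F_t\big(x-c_{t,0}(x)\big)=\sum_{i\ge1}F_t\big(c_{t,i}(x)-c_{t,i-1}(x)\big).
$$
The $i$th summand has norm at most $2\rho_{i-1}$. As $x$ varies, it takes at most $N^{2^{i+1}}$ values.

Gaussian concentration gives $\Pr(\|Gv\|>(1+\theta)\|v\|)\le e^{-k\theta^2/2}$. Apply this with $\theta=2^{i/2}$ to every possible $i$th summand, at every time and restricted to every window. The total failure probability is at most
$$
\sum_{i\ge1}\big(T^2N^4e^{-k}\big)^{2^{i-1}}\le\sum_{i\ge1}8^{-2^{i-1}}<\frac14 .
$$
Outside this event, for all $t$, all $a$, and all $x\in\mathcal K_t$,
$$
\big\|G\Pi_{I_a}F_t\big(x-c_{t,0}(x)\big)\big\|\le\xi:=\sum_{i\ge1}2(1+2^{i/2})\rho_{i-1}. \tag{B2}
$$
Because $\alpha>1/2$, the series converges, and $\xi/\rho_0$ depends only on $\alpha$.

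We also require the accuracy conditions of Lemma 4 with $\epsilon=1$ and $\beta_t=0$, for *every* choice of $v_t\in F_t(\mathcal C_t)$. Each condition involves at most two times and four dictionary elements, so there are at most $T^2N^4$ of them. They all hold with probability at least $3/4$. Fix a matrix $G$ satisfying these conditions and (B2).

Given any trajectory in the sets $\mathcal K_t$, put $c_t=c_{t,0}(x_t)$. Replace $v_s=F_s(x_s)$ by $F_s(c_s)$ throughout (A2). The identity remains valid with the perturbation
$$
\zeta_t^a=G\Pi_{I_a}F_t(x_t-c_t)+\sum_{s<t}G\Pi_{O_s^a}F_s(x_s-c_s).
$$
At most $J-1$ of the sets $O_s^a$ are nonempty, and each is the difference of two nested windows. Hence (B2) gives $\|\zeta_t^a\|\le2J\xi$. Lemma 4 now applies with $\delta_t=b_t=0$, and yields $d_t(c_t,\hat x_t)\le12J^{3/2}\xi$. Adding $d_t(x_t,c_t)\le\rho_0$ completes the proof. ∎

## Appendix C: Proofs of the obstructions

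*Proof of Theorem 4.* The Borsuk–Ulam theorem states that a continuous map from a sphere centered at the origin in $\mathbb R^{r+1}$ to $\mathbb R^r$ identifies a pair of antipodal points.

We use $M=n^2$ epochs of $n-r$ steps each. At step $t$, the orthogonal complement of the vectors already chosen in the current epoch has dimension at least $r+1$. We can therefore choose $v_t$ in this complement with
$$
\|v_t\|=1/M,\qquad\phi_t(z_t,v_t)=\phi_t(z_t,-v_t)=:z_{t+1}.
$$
All inputs $u_t=\sigma_tv_t$ with $\sigma_t\in\{-1,1\}$ produce the same latent trajectory. After the last epoch we set the input to zero.

Let $Q_l$ be the rank-$r$ orthogonal projection onto the complement of the vectors in epoch $l$. Since $\sum_i\|Q_l\mathbf e_i\|^2=r$, the Cauchy–Schwarz inequality and averaging give an index $i$ with
$$
\frac1M\sum_{l=1}^M\|Q_l\mathbf e_i\|\le\sqrt{r/n}.
$$
Choose the signs independently, with $\mathbb E\sigma_t=M\langle v_t,\mathbf e_i\rangle\in[-1,1]$. The mean displacement over epoch $l$ is $M^{-1}(I-Q_l)\mathbf e_i$. Over part of an epoch it has norm at most $1/M$. If $j(t)$ epochs are complete at time $t$, then
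$$
\Big\|\mathbb Ex_t-\frac{j(t)}M\mathbf e_i\Big\|\le\sqrt{r/n}+\frac1M .
$$
The martingale $x_t-\mathbb Ex_t$ has final second moment at most $nM\cdot M^{-2}=1/n$. By Doob's maximal inequality, its norm stays at most $2/\sqrt n$ with probability at least $3/4$. For such a choice of signs,
$$
\Big\|x_t-\frac{j(t)}M\mathbf e_i\Big\|\le4\sqrt{r/n}\quad\text{for all }t.
$$
The trajectories $x_t$ and $-x_t$ both stay within this distance of $\mathcal M$, and they receive the same estimates. One of them therefore has final error at least $\|x_T\|\ge1-4\sqrt{r/n}$.

If $r\le n^{1-2\alpha}/16$, both trajectories lie in $\mathcal K$. It remains to verify (9). For $0<\rho\le1$, the set $\mathcal M$ is covered by $3n/\rho$ balls of radius $\rho$. It follows that $\mathcal K$ has the following covers:

- one ball of radius $2$;
- $3n^2$ balls of radius $2n^{-\alpha}$;
- for $0<\theta\le1$, at most $(3n^2/\theta)(3/\theta)^n\le(3/\theta)^{3n}$ balls of radius $2\theta n^{-\alpha}$.

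Use the first cover for $j<\log_2(3n^2)$ and the second for $\log_2(3n^2)\le j\le6n$. For $j>6n$, use the third with $\theta=3\cdot2^{-j/(3n)}$. In each case there are at most $2^j$ balls, of radius at most $C_*(\log n)j^{-\alpha}$. ∎

*Proof of Theorem 5.* The state is $(w,q)\in\mathbb R^L\times\mathbb R$, initially zero, and the input is $(u,u')$. The dynamics are
$$
w_{t+1}=(u_t,w_t^1,\dots,w_t^{L-1}),\qquad q_{t+1}=q_t+u_t'\,w_t^L .
$$
The output is zero before time $T$, and $y_T=q_T$.

Draw a uniform sign $\theta$. The input consists of $M$ rounds of $2L$ steps, followed by zeros. In each round, draw fresh independent uniform signs $U_1,\dots,U_L$ and an independent uniform index $\iota\in\{1,\dots,L\}$. At step $i\le L$ of the round, set $u=U_i$. At step $L+\iota$, set $u'=\theta U_\iota/M$. All other input values are zero. At step $L+\iota$ we have $w^L=U_\iota$, so each round adds $\theta/M$ to $q$. Thus $y_T=\theta$.

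Let $P(w,q)=(0,q)$. For a fixed future input, $y_T$ is affine in the present state. The GAP loss is therefore the mean square change in $y_T$ caused by erasing $w$. The contents of $w$ leave the register within $L$ steps, and any $L$ consecutive steps contain at most one nonzero value of $u'$. The change is thus at most $1/M$. Since $q_t$ is a multiple of $1/M$ in $[-1,1]$, the first two claims follow.

Now consider an $H$-bit model, and fix its state at the start of a round. Let $Z$ be its state after the first $L$ steps. Its state at the end of the round is a function of $(Z,\iota,\theta U_\iota)$. The total variation distance between the laws of this triple for $\theta=1$ and $\theta=-1$ is
$$
\frac1L\sum_{i=1}^L\mathbb E\big|\mathbb E[U_i\mid Z]\big|.
$$
Write $\mathsf I$ for mutual information. Pinsker's inequality and the independence of the signs give
$$
\frac12\sum_{i=1}^L\mathbb E\Big[\big(\mathbb E[U_i\mid Z]\big)^2\Big]\le\sum_{i=1}^L\mathsf I(U_i;Z)\le\mathsf I(U;Z)\le H\log2 .
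$$
The distance is therefore at most $\sqrt{2H\log2/L}$, for every starting state.

Conditional on $\theta$, the rounds are independent. Replacing the transition kernels one round at a time shows that the laws $\mu_+$ and $\mu_-$ of the final state satisfy
$$
\|\mu_+-\mu_-\|_{\rm TV}\le M\sqrt{2H\log2/L}<\frac12 .
$$
Since $(y-1)^2+(y+1)^2\ge2$ for every real $y$, any readout has
$$
\mathbb E(y_T-\hat y_T)^2\ge\sum_z\min\{\mu_+(z),\mu_-(z)\}=1-\|\mu_+-\mu_-\|_{\rm TV}\ge\frac12 .\qquad ∎
$$
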